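# Existence of Proximal Steps for Smooth Nonmonotone Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $E$ be a uniformly convex and uniformly smooth Banach space, and let $T:E\to E^*$ have Hölder smoothness of order $s\ge1$, with no monotonicity assumed. We ask when the implicit proximal step for $T$ exists on every closed convex subset of the unit ball, for all step sizes below a bound depending only on $E$, $s$ and the smoothness seminorm of $T$. In $\ell_p$ this holds if and only if $s\ge p-1$. In $\ell_r(\ell_p)$ it holds if and only if $s\ge\max\{p,r\}-1$ and the interval $[p,r)$ contains no integer. In $L_p[0,1]$ with $p>2$ it fails even for linear $T$, under every equivalent uniformly convex and uniformly smooth norm. In general we give two quantitative Kadec–Klee conditions that together are sufficient. They are also necessary when $E$ is isometric to an $\ell_\rho$-sum of two copies of itself.

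## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, $B$ is its closed unit ball, and $J:E\to E^*$ is the normalized duality mapping. For a nonempty closed convex set $C\subset E$, a mapping $T$ with values in $E^*$, and $f\in E^*$, the problem $\mathrm{VI}(T-f,C)$ asks for $x\in C$ with

$$\langle y-x,Tx-f\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

A *proximal step* of size $\lambda>0$ from $x\in C$ is a point $\tilde x\in C$ such that

$$\langle y-\tilde x,\;J\tilde x-Jx+\lambda(T\tilde x-f)\rangle\ge0\quad\forall y\in C.\tag{1.2}$$

Ceng, Guu, and Yao [1] built two hybrid algorithms for (1.1) on this step. Their mapping $T$ is only continuous, and the existence of $\tilde x$ at every iteration is a hypothesis of their theorems. Existence is classical for continuous $T$ in the following situations:

(i) $T$ is monotone, or more generally $J+\lambda T$ is monotone and $C$ is bounded [2];

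(ii) $C$ is bounded, and $T$ is compact, or bounded and pseudomonotone in the sense of Brezis (see [3, 4]);

(iii) $T$ is Lipschitz, $\lambda$ is small, and $E$ is $2$-uniformly convex, so that (1.2) is the fixed point equation of a contraction.

Hypomonotone operators are treated in [5]. Recently Brito, Lara, and Yuan [6] proved existence in Hilbert spaces for star-monotone operators under compactness, weak continuity, or type (M) assumptions.

We ask whether *smoothness of $T$ alone* can replace the hypothesis of [1]. The results above do not decide this in $\ell_p$ or $L_p$ for $p>2$. There $J+\lambda T$ can be nonmonotone for every $\lambda>0$, even if $T$ is linear.

Write $s\ge1$ as $s=k+\theta$, with $k\ge0$ an integer and $0<\theta\le1$. Let $\Lambda^s$ consist of the $k$ times Fréchet differentiable mappings $T:E\to E^*$ such that $T^{(k)}$ is $\theta$-Hölder on bounded sets, and put

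$$[T]_s=\sum_{j=1}^k\sup_{y\in B}\|T^{(j)}(y)\|+\sup_{y\ne z\in B}\frac{\|T^{(k)}(y)-T^{(k)}(z)\|}{\|y-z\|^\theta}.\tag{1.3}$$

Thus $[T]_1$ is the Lipschitz constant of $T$ on $B$.

*Definition 1.1.* The space $E$ has property $(P_s)$ if there is $c>0$ such that (1.2) has a solution whenever $T\in\Lambda^s$, $\lambda[T]_s\le c$, $C\subset B$ is closed and convex, $x\in C$, and $f\in E^*$.

For $s\ge1$ and $1<p,r<\infty$ we obtain the following classification.

| Space | $(P_s)$ holds if and only if |
|---|---|
| $\ell_p$ | $s\ge p-1$ |
| $\ell_r(\ell_p)$ | $s\ge\max\{p,r\}-1$ and no integer $m$ satisfies $p\le m<r$ |
| $L_p[0,1]$, Schatten class $S_p$ | $p\le2$ |

So higher derivatives compensate for the lack of $2$-uniform convexity in $\ell_p$, but never in $L_p$. The space $\ell_3(\ell_{2.1})$ has $(P_2)$, whereas $\ell_{2.1}(\ell_2)$ has $(P_s)$ for no $s$.

The general result is Theorem 3.1. It characterizes $(P_s)$ when $E$ is isometric to $E\oplus_\rho E$, in particular when $E$ has the form $\ell_\rho(X)$ or $L_\rho([0,1];X)$. Corollary 3.2 does the same for spaces with Kalton's property (M). Corollary 3.3 treats unbounded $C$. It removes the existence hypothesis from [1, Theorem 3.3] when $E$ has $(P_s)$, $T\in\Lambda^s$, and the step sizes are small.

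The existence proof combines the Galerkin method of monotone operator theory [3] with a quantitative form of the Pitt–Pełczyński theorem on multilinear forms [7, 8]. The link between upper estimates for weakly null sequences and weak continuity of polynomials is well known; see [9]. The counterexamples rest on the theorem of Lin and Sternfeld [10]. We convert their Lipschitz mapping into a polynomial variational inequality by a device modelled on the imitation games of McLennan and Tourky [11].

*Notation.* We write $\rightharpoonup$ for weak convergence. For an $m$-linear form $Q$, we abbreviate $Q(u,\dots,u)$ to $Q(u^m)$. The spaces $\ell_p$ and $\ell_r(\ell_p)$ carry their usual norms.

## 2. Preliminaries

The mapping $J$ is continuous. The space $E$ is reflexive and has the Kadec–Klee property: $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. Put $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$. This function is nonnegative and convex in $y$, and

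$$2\langle y'-y,Jy-Jx\rangle=\phi(y',x)-\phi(y',y)-\phi(y,x).\tag{2.1}$$

The generalized projection $\Pi_Cz$ is the minimizer of $\phi(\cdot,z)$ on $C$.

Call a pair $(z,\{u_n\})$ *admissible* if $u_n\rightharpoonup0$ and $\|z+u_n\|\le1$ for all $n$. Then $\|z\|\le1$, $\|u_n\|\le2$, and

$$\limsup_n\phi(z+u_n,z)\le1-\|z\|^2\le2(1-\|z\|).\tag{2.2}$$

We say that $E$ satisfies $(K_q)$ if there is $A>0$ such that, for all admissible pairs,

$$\limsup_n\|u_n\|^q\le A(1-\|z\|).\tag{2.3}$$

This is the uniform Kadec–Klee property [12] with a modulus of power type $q$. We say that $E$ satisfies $(D_m)$ if there is $A_m>0$ such that, for all admissible pairs and all bounded $m$-linear forms $Q$ on $E$,

$$\limsup_n|Q(u_n^m)|\le A_m\|Q\|(1-\|z\|).\tag{2.4}$$

Condition $(D)$ means that $(D_m)$ holds for every $m$.

Condition $(D_1)$ always holds, and $(K_q)$ implies $(K_{q'})$ for $q'\ge q$ and $(D_m)$ for $m\ge q$. If $\|z\|=1$, then $u_n\to0$, so only pairs with $\|z\|<1$ need to be checked.

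We use three known results.

**Lemma 2.1** (Alber [13]). *If $C$ is closed and convex, $y\in C$, and $z\in E$, then $\phi(y,\Pi_Cz)+\phi(\Pi_Cz,z)\le\phi(y,z)$.*

**Lemma 2.2** (James [14]). *There are an even integer $m\ge2$ and $M>0$, depending only on $E$, such that every normalized basic sequence $\{\eta_n\}$ in $E^*$ with basis constant at most $2$ satisfies $\|\sum c_n\eta_n\|\le M\|(c_n)\|_{m/(m-1)}$. Equivalently, $\sum|\langle y,\eta_n\rangle|^m\le M^m\|y\|^m$ for all $y\in E$.*

**Lemma 2.3** (Lin and Sternfeld [10]). *If a convex subset $\Delta$ of a normed space is not totally bounded, then there is a Lipschitz mapping $F:\Delta\to\Delta$ with $\inf_{d\in\Delta}\|Fd-d\|>0$.*

The next two lemmas are standard arguments, which we include in the form needed.

**Lemma 2.4.** *Let $C\subset E$ be nonempty, bounded, closed, and convex, and let $G:C\to E^*$ be continuous. Suppose that every sequence $y_n\rightharpoonup z$ in $C$ with $\langle y_n-z,Gy_n\rangle\le0$ for all $n$ has a norm convergent subsequence. Then $\mathrm{VI}(G,C)$ has a solution.*

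*Proof.* For each nonempty finite $Y\subset C$, the finite-dimensional Hartman–Stampacchia theorem [2] gives a solution $y_Y$ of $\mathrm{VI}(G,\operatorname{conv}Y)$. Let $z\in C$ be a weak cluster point of this net, and fix $v\in C$. Then $z$ lies in the weak closure of the bounded set $\{y_Y:Y\supset\{v,z\}\}$. Since $E$ is reflexive, $z$ is the weak limit of a sequence $\{y_n\}$ from this set. We have $\langle y_n-z,Gy_n\rangle\le0$ and $\langle v-y_n,Gy_n\rangle\ge0$. Passing to a norm convergent subsequence gives $\langle v-z,Gz\rangle\ge0$. □

**Lemma 2.5.** *Let $\{u_n\}$ be bounded. Suppose that every subsequence has $N$ terms $v_1,\dots,v_N$ with $\|\sum\pm v_l\|\le M$ for all choices of signs. Then every bounded $m$-linear form $Q$, $m\ge2$, satisfies $\limsup_n|Q(u_n^m)|\le\|Q\|M^m/N$.*

*Proof.* For independent uniform random signs $\epsilon_l^j$,

$$\sum_{l=1}^NQ(v_l^m)=\mathbb E\,Q\Big(\sum_l\epsilon^1_lv_l,\ \dots,\ \sum_l\epsilon_l^{m-1}v_l,\ \sum_l\epsilon_l^1\cdots\epsilon_l^{m-1}v_l\Big).\tag{2.5}$$

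The right side has modulus at most $\|Q\|M^m$. Apply this to the tails of a subsequence along which $Q(u_n^m)$ converges to a cluster value of largest modulus. □

We now prepare the counterexamples. From here on,

$$\Delta=\Big\{d=(d_n)_{n\ge1}:d_n\ge0,\ \sum_nd_n\le1\Big\}.$$

**Lemma 2.6.** *For each integer $m\ge2$ there are $\gamma_m>0$ and a nonempty convex set $W_m\subset\Delta\times\Delta$ with the following property. For every $(\alpha,\beta)\in W_m$ there is $(\alpha',\beta')\in W_m$ such that*

$$\sum_n(\alpha'_n-\alpha_n)\beta_n^{m-1}\ge\gamma_m.\tag{2.6}$$

*Proof.* Apply Lemma 2.3 to $\Delta\subset\ell_m$. We obtain a $K$-Lipschitz mapping $F:\Delta\to\Delta$ with $\|Fd-d\|_m\ge\eta>0$ for all $d$. Define two elements of $\Delta$ by

$$a(d)=\tfrac12\Big(\frac{1-\|d\|_m^m}{m},d_1,d_2,\dots\Big),\qquad b(d)=\tfrac12\big(1,(Fd)_1,(Fd)_2,\dots\big),$$

and let $W_m=\operatorname{conv}\{(a(d),b(d)):d\in\Delta\}$.

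Let $(\alpha,\beta)=\sum_i\mu_i(a(d^i),b(d^i))$ be a finite convex combination. Then $\beta=\frac12(1,v_1,v_2,\dots)$, where $v=\sum_i\mu_iFd^i\in\Delta$. With $(\alpha',\beta')=(a(v),b(v))$, the left side of (2.6) equals

$$\frac1{m2^m}\sum_i\mu_i\sum_n\Big[(d^i_n)^m-v_n^m-mv_n^{m-1}(d_n^i-v_n)\Big].\tag{2.7}$$

For $\sigma,\tau\ge0$ we have

$$\sigma^m-\tau^m-m\tau^{m-1}(\sigma-\tau)=m(m-1)\int_\tau^\sigma(\sigma-t)t^{m-2}\,dt\ge|\sigma-\tau|^m,$$

as one sees on replacing $t^{m-2}$ by $(t-\min\{\sigma,\tau\})^{m-2}$. Hence (2.7) is at least $(m2^m)^{-1}\sum_i\mu_i\|d^i-v\|_m^m$. On the other hand,

$$\eta\le\|Fv-v\|_m\le\sum_i\mu_i\|Fv-Fd^i\|_m\le K\sum_i\mu_i\|v-d^i\|_m.$$

By Jensen's inequality we may take $\gamma_m=(\eta/2K)^m/m$. □

**Lemma 2.7.** *Let $m\ge2$ and $\varepsilon,\delta>0$. Let $z\in B$ and $\{w_n\}\subset E$ satisfy $z+w_n\in B$ and $\phi(z+w_n,z)\le\varepsilon$ for all $n$. For $\alpha,\beta\in\Delta$ put*

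$$y(\alpha,\beta)=z+\tfrac12\sum_n(\alpha_nw_{2n-1}+\beta_nw_{2n}).\tag{2.8}$$

*Suppose that $T:E\to E^*$ is continuous and that, for all $y=y(\alpha,\beta)$ and $y'=y(\alpha',\beta')$,*

$$\langle y'-y,Ty\rangle\le\delta\Big(\frac{\gamma_m}2-\sum_n(\alpha_n'-\alpha_n)\beta_n^{m-1}\Big).\tag{2.9}$$

*Then there are a closed convex set $C\subset B$ and $x\in C$ such that (1.2), with $f=0$, has no solution for any $\lambda>\varepsilon/(\delta\gamma_m)$.*

*Proof.* Let $C$ be the closure of the convex set $y(W_m)$, and let $x=\Pi_Cz$. The set $C$ lies in the closed convex hull of $z$ and the points $z+w_n$. Hence $C\subset B$ and $\phi(\cdot,z)\le\varepsilon$ on $C$. By (2.1) and Lemma 2.1,

$$2\langle y'-y,Jy-Jx\rangle\le\phi(y',x)\le\varepsilon\quad\forall y,y'\in C.$$

Together with (2.6) and (2.9), this gives, for every $y\in y(W_m)$,

$$\inf_{y'\in C}\langle y'-y,Jy-Jx+\lambda Ty\rangle\le\tfrac12(\varepsilon-\lambda\delta\gamma_m)<0.\tag{2.10}$$

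Since $C$ is bounded, the left side is continuous in $y$. So (2.10) holds for all $y\in C$. □

## 3. Main Results

We begin with the general criterion.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, let $s\ge1$, and let $1<\rho<\infty$.*

(i) *If $E$ satisfies $(K_{s+1})$ and $(D)$, then $E$ has $(P_s)$.*

(ii) *If $E$ has $(P_s)$, then $E$ satisfies $(K_{s+1})$.*

(iii) *If $E\oplus_\rho E$ has $(P_s)$, then $E$ satisfies $(D)$.*

*In particular, if $E$ is linearly isometric to $E\oplus_\rho E$, then $E$ has $(P_s)$ if and only if it satisfies $(K_{s+1})$ and $(D)$.*

*Proof.* (i) Write $s=k+\theta$ as before. Put $A^*=A+\sum_{m=2}^{k+1}A_m$, with the constants of (2.3) and (2.4). Let $\lambda[T]_s\le1/(2A^*)$ and $Gy=Jy-Jx+\lambda(Ty-f)$. We verify the hypothesis of Lemma 2.4.

Let $y_n\rightharpoonup z$ in $C\subset B$, put $u_n=y_n-z$, and suppose that $\langle u_n,Gy_n\rangle\le0$. Passing to a subsequence, let $\|y_n\|\to b$, so that $\|z\|\le b\le1$. If $b=0$, then $y_n\to0$. So assume $b>0$ and $y_n\ne0$, and put $g=b(b-\|z\|)$.

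The pair $(z/b,\{y_n/\|y_n\|-z/b\})$ is admissible, and its sequence differs from $\{u_n/b\}$ by a norm null sequence. Since $b\le1$ and $s\ge1$, we get

$$\limsup_n\|u_n\|^{s+1}\le Ag,\qquad\limsup_n|Q(u_n^m)|\le A_m\|Q\|g\quad(m\ge2).\tag{3.1}$$

Taylor's formula on the segment $[z,y_n]\subset B$ gives

$$\Big|\langle u_n,Ty_n\rangle-\sum_{j=0}^k\frac1{j!}\langle u_n,T^{(j)}(z)(u_n,\dots,u_n)\rangle\Big|\le[T]_s\|u_n\|^{s+1}.$$

The term with $j=0$ tends to $0$. Each term with $j\ge1$ is the value at $u_n$ of a fixed $(j+1)$-linear form of norm at most $[T]_s$. By (3.1), therefore, $\limsup_n|\langle u_n,Ty_n\rangle|\le A^*[T]_sg$.

Moreover $\langle u_n,Jy_n\rangle\ge\|y_n\|(\|y_n\|-\|z\|)\to g$, and $\langle u_n,Jx+\lambda f\rangle\to0$. Hence

$$0\ge\liminf_n\langle u_n,Gy_n\rangle\ge g/2.$$

Thus $b=\|z\|$, and $y_n\to z$ by the Kadec–Klee property. Lemma 2.4 now yields a solution of (1.2).

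(ii) Suppose that $(K_{s+1})$ fails. Take $m$ and $M$ from Lemma 2.2, and let $\kappa>0$. There is an admissible pair with $u_n\neq0$, $\|u_n\|\to t\in(0,2]$, and $1-\|z\|<\kappa t^{s+1}$. By (2.2) we may assume that

$$\phi(z+u_n,z)\le2\kappa t^{s+1}\quad\forall n.\tag{3.2}$$

Along a subsequence, $Ju_n/\|u_n\|\rightharpoonup\xi$. The functionals $\eta_n=Ju_n/\|u_n\|-\xi$ are weakly null, have norm at most $2$, and satisfy $\langle u_n,\eta_n\rangle\to t$. By the Bessaga–Pełczyński selection principle [15], we may assume that $\{\eta_n\}$ is basic with constant at most $2$.

Let $\sigma\in(0,1/2]$ be a number to be chosen in terms of $m$. Since both sequences are weakly null, a further subsequence satisfies

$$|t^{-1}\langle u_j,\eta_n\rangle-\delta_{jn}|\le\sigma2^{-n}\quad\forall j,n.\tag{3.3}$$

By Lemma 2.2, the operators $Uy=(\langle y,\eta_{2n-1}\rangle)_n$ and $Vy=(\langle y,\eta_{2n}\rangle)_n$ map $E$ into $\ell_m$ with norm at most $2M$.

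Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,2^m]$. Define $H:\ell_m\to\ell_m^*$ by $H(v)=\chi(\sum_nv_n^m)\,(v_n^{m-1})_n$. As $m$ is even, $H$ is infinitely differentiable with bounded support, and each of its derivatives is bounded. Put

$$Ty=-t^s\,U^*H\big(2V(y-z)/t\big).\tag{3.4}$$

The $j$th derivative of $T$ is $O(t^{s-j})$, and the $\theta$-Hölder constant of $T^{(k)}$ is $O(t^{s-k-\theta})=O(1)$. The implied constants depend only on $m$, $M$, and $s$. Since $t\le2$, the seminorm $[T]_s$ is bounded independently of $\kappa$.

Take $w_n=u_n$ in (2.8). For $y=y(\alpha,\beta)$, put $\hat\alpha=2U(y-z)/t$ and $\hat\beta=2V(y-z)/t$. By (3.3),

$$\|\hat\alpha-\alpha\|_1+\|\hat\beta-\beta\|_1\le2\sigma.$$

In particular $\|\hat\beta\|_m\le2$, so

$$\langle y'-y,Ty\rangle=-\frac{t^{s+1}}2\sum_n(\hat\alpha'_n-\hat\alpha_n)\hat\beta_n^{m-1}.$$

If $\sigma$ is small enough in terms of $m$, removing the hats changes the sum by at most $\gamma_m/2$. So (2.9) holds with $\delta=t^{s+1}/2$. By (3.2) and Lemma 2.7, there is an unsolvable problem (1.2) for every $\lambda>4\kappa/\gamma_m$. As $\kappa$ is arbitrary, $(P_s)$ fails.

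(iii) Suppose that $(D)$ fails, and let $m\ge2$ be least such that $(D_m)$ fails. Let $A'$ be a common constant for $(D_1),\dots,(D_{m-1})$, and let $0<\kappa\le\gamma_m/(2^{m+2}A')$.

After symmetrizing and changing sign if necessary, we find an admissible pair and a symmetric $m$-linear form $Q$ with

$$\|Q\|\le1,\qquad Q(u_n^m)\to\tau>0,\qquad1-\|z\|<\kappa\tau.$$

For $1\le j<m$ and fixed vectors $v_1,\dots,v_{m-j}$ of norm at most $2$, condition $(D_j)$ gives

$$\limsup_n|Q(v_1,\dots,v_{m-j},u_n,\dots,u_n)|<2^mA'\kappa\tau\le\gamma_m\tau/4.$$

Choose a subsequence inductively, applying this at each stage to the finitely many tuples of terms already chosen. We can thus arrange that

$$\begin{aligned}|Q(u_n^m)-\tau|&\le\gamma_m\tau/4&&\text{for all }n,\\|Q(u_{n_1},\dots,u_{n_m})|&\le\gamma_m\tau/4&&\text{unless }n_1=\dots=n_m.\end{aligned}\tag{3.5}$$

Let $\nu=2^{-1/\rho}$. In $E\oplus_\rho E$ put

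$$Z=\nu(z,z),\qquad w_{2n-1}=\nu(u_n,0),\qquad w_{2n}=\nu(0,u_n).$$

The pair $(Z,\{w_n\})$ is admissible and $\|Z\|=\|z\|$. By (2.2), after discarding finitely many $u_n$, we have $\phi(Z+w_n,Z)\le2\kappa\tau$ for all $n$. Define a polynomial $T$ on $E\oplus_\rho E$ by

$$\langle(v_1,v_2),T(y_1,y_2)\rangle=-Q(v_1,y_2-\nu z,\dots,y_2-\nu z).$$

Then $[T]_s$ is bounded in terms of $m$ and $s$. At the points (2.8),

$$\langle y'-y,Ty\rangle=-\Big(\frac\nu2\Big)^m\sum_{n_1,\dots,n_m}(\alpha'_{n_1}-\alpha_{n_1})\beta_{n_2}\cdots\beta_{n_m}Q(u_{n_1},\dots,u_{n_m}).$$

Since $\|\alpha'-\alpha\|_1\le2$ and $\|\beta\|_1\le1$, (3.5) gives (2.9) with $\delta=(\nu/2)^m\tau\ge4^{-m}\tau$. Lemma 2.7 gives an unsolvable problem for every $\lambda>2\cdot4^m\kappa/\gamma_m$. As $\kappa$ can be arbitrarily small, $E\oplus_\rho E$ fails $(P_s)$. □

A space has Kalton's *property (M)* [16] if $\limsup\|x+u_n\|=\limsup\|x'+u_n\|$ whenever $\|x\|=\|x'\|$ and $u_n\rightharpoonup0$. Every closed subspace of $\ell_p$ has this property.

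**Corollary 3.2.** *Let $E$ be uniformly convex and uniformly smooth with property (M), and let $s\ge1$. Then $E$ has $(P_s)$ if and only if it satisfies $(K_{s+1})$.*

*Proof.* By Theorem 3.1(i) and (ii), it suffices to prove $(D)$. Take an admissible pair with $\varepsilon=1-\|z\|>0$. By property (M), there is a function $\omega$ with $\limsup\|x\pm u_n\|=\omega(\|x\|)$ for all $x$. The function $t\mapsto\omega(|t|)$ is convex, even, and $1$-Lipschitz, and $\omega(\|z\|)\le1$. Hence $\omega(t)\le\max\{t,\|z\|\}+\varepsilon$ for $t\ge0$.

From any subsequence we can therefore choose $v_1,v_2,\dots$ successively so that $\|\sum_{l\le j}\pm v_l\|\le1+2j\varepsilon$ for all $j$ and all signs. For $N=\lceil1/\varepsilon\rceil$ we have $1\le N\varepsilon\le2$, and Lemma 2.5 gives $(D_m)$ with $A_m=5^m$. □

**Corollary 3.3.** *Let $E$ have $(P_s)$, and let $T\in\Lambda^s$, $f\in E^*$, and $R>0$. There is $\lambda_R>0$ such that (1.2) is solvable for every closed convex $C\subset E$, every $x\in C$ with $\|x\|\le R$, and every $\lambda\in(0,\lambda_R]$.*

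*In particular, consider the algorithm of [1, Theorem 3.3], with starting point $x_0$ and a relatively nonexpansive mapping $S$ having a fixed point $w$. All its proximal steps exist if $R\ge2\|x_0\|+\|w\|$ and $\sup_n\lambda_n\le\lambda_R$.*

*Proof.* Apply $(P_s)$ to $y\mapsto T(2Ry)/(2R)$ and use the homogeneity of $J$. For all $\lambda$ below a bound independent of $C$ and $x$, this gives a solution $\tilde x$ of (1.2) on $C\cap2RB$. Testing with $y=x$, we get

$$(\|\tilde x\|-\|x\|)^2\le\langle\tilde x-x,J\tilde x-Jx\rangle\le3R\lambda\sup_{y\in2RB}\|Ty-f\|.$$

For small $\lambda$ the right side is less than $R^2$, so $\|\tilde x\|<2R$. By convexity, $\tilde x$ then solves (1.2) on all of $C$.

As long as they are defined, the iterates of [1] satisfy $\phi(x_n,x_0)\le\phi(w,x_0)$, because $x_n$ is the generalized projection of $x_0$ onto a set containing $w$. Hence $\|x_n\|\le2\|x_0\|+\|w\|$, and the last assertion follows by induction. □

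Property $(P_s)$ depends on the norm. The next obstruction depends only on the isomorphism class of the space.

**Theorem 3.4.** *Let $1<p\le m<r<\infty$, where $m$ is an integer. Let $E$ be uniformly convex and uniformly smooth, with a complemented subspace isomorphic to $\ell_r(\ell_p)$. Then there is a continuous homogeneous polynomial $T:E\to E^*$ of degree $m-1$ with the following property. For every $\lambda>0$ there are a closed convex $C\subset B$ and $x\in C$ for which (1.2), with $f=0$, has no solution.*

*Proof.* Choose bounded operators $I:\ell_r(\ell_p)\to E$ and $P:E\to\ell_r(\ell_p)$ with $\|I\|\le1$ and $PI$ the identity. Let $e_{i,n}$ be the image under $I$ of the $n$th unit vector of the $i$th copy of $\ell_p$. Let $e^*_{i,n}$ be the corresponding coordinate functional composed with $P$. Define

$$\langle v,T_iy\rangle=-\sum_n\langle v,e^*_{i,2n-1}\rangle\langle y,e^*_{i,2n}\rangle^{m-1}.\tag{3.6}$$

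Since $m\ge p$, Hölder's inequality shows that the associated $m$-linear form has norm at most $\|P\|^m$.

Take pairwise disjoint finite sets $Y_l\subset\mathbb N$ so large that $t_l=|Y_l|^{-1/r}$ satisfies $2^lt_l^{r-m}\to0$. Fix $l$, and write $Y_l=\{i_1,\dots,i_N\}$ and $t=t_l$. Starting from $z_0=0$, put for $j=1,\dots,N$

$$g_j=\limsup_n\|z_{j-1}+te_{i_j,n}\|^2-\|z_{j-1}\|^2,$$

and choose $z_j=z_{j-1}+te_{i_j,n_j}$ with $\|z_j\|^2\ge\|z_{j-1}\|^2+g_j-1/N$.

All the vectors $z_{j-1}+te_{i_j,n}$ lie in $B$, because $Nt^r=1$. Summing over $j$ gives $\sum_jg_j\le2$, so $g_j\le2t^r$ for some $j$. For this $j$, put $z=z_{j-1}$ and $i(l)=i_j$. Since $e_{i(l),n}\rightharpoonup0$, we have $g_j=\limsup_n\phi(z+te_{i(l),n},z)$. So, for a large even $n_0$, the vectors $w_n=te_{i(l),n_0+n}$ satisfy

$$z+w_n\in B,\qquad\phi(z+w_n,z)\le3t^r\quad\forall n.\tag{3.7}$$

Having done this for each $l$, set $T=\sum_l2^{-l}T_{i(l)}$. At the points (2.8) belonging to a given $l$, only the $l$th term of this series can be nonzero. Moreover $z$ has no component in block $i(l)$. Hence

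$$\langle y'-y,Ty\rangle=-2^{-l}(t_l/2)^m\sum_n(\alpha_n'-\alpha_n)\beta_n^{m-1}.$$

By (3.7) and Lemma 2.7, there is an unsolvable problem whenever $\lambda>3\cdot2^{m+l}t_l^{r-m}/\gamma_m$. This bound tends to $0$ as $l\to\infty$. □

**Corollary 3.5.** *Let $E$ be $L_p[0,1]$ or the Schatten class $S_p$ on $\ell_2$. If $1<p\le2$, then $E$ has $(P_s)$ for all $s\ge1$. If $2<p<\infty$, then for every equivalent uniformly convex and uniformly smooth norm on $E$ there is a bounded linear $T$ with the property in Theorem 3.4. Thus no such norm has $(P_s)$ for any $s$.*

*Proof.* The case $p\le2$ is the classical one. These spaces are $2$-uniformly convex [17], so admissible pairs satisfy $\|z+u_n/2\|\le1-c\|u_n\|^2$ for a fixed $c>0$. Weak lower semicontinuity of the norm gives $(K_2)$, and hence $(K_{s+1})$ and $(D)$.

For $p>2$, apply Theorem 3.4 with $m=2$ to a complemented copy of $\ell_p(\ell_2)$. In $L_p$ such a copy exists because $L_p$ is isometric to $\ell_p(L_p)$ and contains a complemented copy of $\ell_2$ [15]. In $S_p$, take the block diagonal matrices, with infinitely many infinite blocks, that are supported on the first row of each block. □

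**Theorem 3.6.** *Let $1<p,r<\infty$ and $s\ge1$. The space $\ell_r(\ell_p)$ has $(P_s)$ if and only if $s\ge\max\{p,r\}-1$ and no integer $m$ satisfies $p\le m<r$. In particular, $\ell_p$ has $(P_s)$ if and only if $s\ge p-1$.*

*Proof.* Let $E=\ell_r(\ell_p)$ and $q=\max\{p,r\}$. We first prove necessity. The condition on integers is necessary by Theorem 3.4. Next, $E$ contains an isometric copy of $\ell_q$. In this copy, for $0<t<1$, the pair $z=(1-t^q)^{1/q}e_1$, $u_n=te_{n+1}$ is admissible, and $1-\|z\|\le t^q$. So $(K_{s+1})$ forces $s+1\ge q$, and Theorem 3.1(ii) applies.

For sufficiency we prove $(K_q)$ and $(D)$. Write elements of $E$ as $x=(x^i)$ with $x^i\in\ell_p$. Take an admissible pair with $\varepsilon=1-\|z\|>0$. Our constants will not depend on the pair, so we may pass to a subsequence for which the following limits exist:

$$t_i=\lim_n\|u_n^i\|,\qquad\lim_n\|u_n\|^r=\sigma^r+\tau^r,\qquad\text{where }\sigma=\|(t_i)\|_r,\ \tau\ge0.$$

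For integers $j\ge0$ define

$$\Phi_j(x)=\sum_i(\|x^i\|^p+jt_i^p)^{r/p}+j\tau^r.$$

Thus $\Phi_0(x)=\|x\|^r$. We claim that

$$\lim_n\Phi_j(x\pm u_n)=\Phi_{j+1}(x).\tag{3.8}$$

This is the case $c_i=j^{1/p}t_i$ of the following limit, valid for all nonnegative $c\in\ell_r$:

$$\sum_i(\|x^i\pm u_n^i\|^p+c_i^p)^{r/p}\longrightarrow\sum_i(\|x^i\|^p+c_i^p+t_i^p)^{r/p}+\tau^r.$$

To prove it, suppose first that $x^i=0$ and $c_i=0$ for $i>i_0$. Each $\{u_n^i\}_n$ is weakly null in $\ell_p$, so $\|x^i\pm u_n^i\|^p\to\|x^i\|^p+t_i^p$. This handles the terms with $i\le i_0$. The remaining terms sum to $\|u_n\|^r-\sum_{i\le i_0}\|u_n^i\|^r$, which tends to $\sum_{i>i_0}t_i^r+\tau^r$. The general case follows by density, since the $r$th roots of both sides change by at most $\|x-x'\|+\|c-c'\|_r$ when $(x,c)$ is replaced by $(x',c')$.

By (3.8), $\Phi_1(z)\le1$. Also, given $N$, we can choose $v_1,\dots,v_N$ successively from any subsequence so that $\Phi_{N-j}(\sum_{l\le j}\pm v_l)\le\Phi_N(0)+j/N$ for all $j\le N$ and all signs. For $j=N$ this reads

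$$\Big\|\sum_{l=1}^N\pm v_l\Big\|^r\le N^{r/p}\sigma^r+N\tau^r+1.\tag{3.9}$$

*Case 1: $r\le p$.* The reverse Minkowski inequality with exponent $r/p\le1$ gives

$$(\|z\|^p+\sigma^p)^{r/p}+\tau^r\le\Phi_1(z)\le1.$$

Hence $\sigma^p\le p\varepsilon$, $\tau^r\le r\varepsilon$, and $\tau\le1$. It follows that $\lim\|u_n\|^p\le(\sigma+\tau)^p\le2^pp\varepsilon$, which is $(K_p)$.

For $N=\lceil1/\varepsilon\rceil$, the right side of (3.9) is at most $M^r:=(2p)^{r/p}+2r+1$. Lemma 2.5 gives $(D_m)$ for every $m\ge2$, with $A_m=M^m$.

*Case 2: $p<r$.* Now $(\|z^i\|^p+t_i^p)^{r/p}\ge\|z^i\|^r+t_i^r$, so

$$\sigma^r+\tau^r\le1-\|z\|^r\le r\varepsilon.$$

This is $(K_r)$, and it implies $(D_m)$ for $m\ge r$. By hypothesis, every other integer $m\ge2$ satisfies $m<p$. For such $m$, (3.9) and Lemma 2.5 give $\limsup_n|Q(u_n^m)|=O(N^{m/p-1})$. Letting $N\to\infty$ shows that this upper limit is $0$, so $(D_m)$ holds.

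In both cases Theorem 3.1(i) gives $(P_s)$ for $s+1\ge q$. The statement about $\ell_p$ is the case $r=p$. □

The preceding counterexamples use specially built sets $C$. For the usual norms of $\ell_p$ and $L_p$ with $p>2$, failure also occurs with $C=E$. In that case (1.2) is the equation $J\tilde x+\lambda T\tilde x=Jx+\lambda f$.

*Example 3.7.* Let $1\le s<p-1$. We adapt Kakutani's shift [18]. Write $y\in\ell_p$ as $(y_0,u)$ with $u=(y_1,y_2,\dots)$, and put $\psi(a)=|a|^{p-2}a$. Then $Jy=\|y\|^{2-p}(\psi(y_n))_{n\ge0}$ for $y\ne0$. Choose $\eta,\chi\in C_c^\infty(\mathbb R)$ with $\eta(0)=1$ and $\chi=1$ on the support of $\eta$, and let

$$H(u)=\big(0,\ \eta(\|u\|^p),\ \chi(\|u\|^p)\psi(y_1),\ \chi(\|u\|^p)\psi(y_2),\ \dots\big).$$

By Hölder's inequality, $u\mapsto(\psi(y_n))$ is of class $\Lambda^{p-1}$, and it is the derivative of $\|u\|^p/p$. So $H$ is of class $\Lambda^{p-1}$ with bounded support. Hence $T_ty=-t^{p-1}H(u/t)$ satisfies $[T_t]_s=O(t^{p-1-s})\to0$ as $t\to0$.

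Suppose that $Jy+T_ty=Je_0$. The zeroth coordinate of $Jy$ is $1$, so $\|y\|\ge1$ and $\mu=\|y\|^{2-p}\le1$. With $\eta$ and $\chi$ evaluated at $\|u/t\|^p$, the other coordinates give

$$\mu\psi(y_1)=t^{p-1}\eta,\qquad\mu\psi(y_{n+1})=\chi\,\psi(y_n)\quad(n\ge1).$$

If $\eta=0$, then $u=0$, contradicting $\eta(0)=1$. Otherwise $\chi=1$ and $0<|y_1|\le|y_2|\le\cdots$, which is impossible in $\ell_p$.

*Example 3.8.* Let $E=L_p[0,2]$ with $p>2$, and let $p'=p/(p-1)$. Let $\Gamma:L_2(0,1)\to E^*$ be the operator sending an orthonormal basis to independent standard Gaussian variables $g_n$ on $[0,1]$, extended by zero. Put $(Ah)(\tau)=\tau h(\tau)$ on $L_2(0,1)$, and $T=-\Gamma A\Gamma^*$. Then $T$ is bounded, linear, and symmetric. We show that $J+\lambda T$ is not surjective for any $\lambda>0$.

Let $x=\mathbf 1_{[1,2]}$ and $f=\Gamma e$, where $e(\tau)=\varepsilon(1-\tau)$ and $\varepsilon>0$. A solution $\tilde x$ would satisfy $J\tilde x=\xi$, where

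$$\xi=\mathbf 1_{[1,2]}+\Gamma a,\qquad a=\lambda(A\Gamma^*\tilde x+e).$$

Here $a\ne0$, since $a=0$ would give $\tilde x=x$ and then $a=\lambda e$. We have $\tilde x=\|\xi\|^{2-p'}|\xi|^{p'-2}\xi$ and $\|\xi\|\ge1$. For $h\perp a$, the variable $\Gamma h$ is centered and independent of $\Gamma a$ on $[0,1]$. Hence $\Gamma^*\tilde x=\omega a$ for a scalar $\omega$, and pairing with $a$ gives $\omega\ge\|g_1\|_{p'}^{p'}\|a\|_2^{p'-2}$. The equation for $a$ becomes

$$(1-\lambda\omega\tau)\,a(\tau)=\lambda\varepsilon(1-\tau).$$

If $\lambda\omega>1$, this has no solution in $L_2(0,1)$. If $\lambda\omega\le1$, then $\|a\|_2\le\lambda\varepsilon$, so $1\ge\lambda\|g_1\|_{p'}^{p'}(\lambda\varepsilon)^{p'-2}$. Since $p'<2$, this is false for small $\varepsilon$.

*Remark 3.9.* Theorem 3.6 gives existence without uniqueness. In $\ell_p$ with $p>2$, take $C=\ell_p$, $Ty=-y_2e_2^*$, $x=e_1$, $f=0$, and $0<\lambda<1$. Then $e_1$ solves (1.2). So does any minimizer of $\frac12\|y\|^2-y_1-\frac\lambda2y_2^2$ on $\operatorname{span}\{e_1,e_2\}$. The point $e_1$ is not a minimizer, because the value at $e_1+te_2$ is $-\frac12-\frac\lambda2t^2+O(|t|^p)$.

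*Remark 3.10.* We have proved that $(P_s)$ implies $(D)$ when $E$ is isometric to $E\oplus_\rho E$. We do not know whether this implication holds in every uniformly convex and uniformly smooth space.
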